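# The Curse of Depth in Network Pruning: Tight Size Bounds under Norm or Graph Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with $L$ weight layers and unit path norm can be pruned, one layer at a time, to $O(\varepsilon^{-2L})$ weights at root mean square error $\varepsilon$. The bound is free of the widths and the input dimension, but its exponent grows with the depth. We show that this exponent is optimal in two different senses. If the compressed network may have any architecture but must keep the path norm, then $\Theta(\varepsilon^{-2L})$ weights and $\Theta(\varepsilon^{-2(L-1)})$ neurons are needed in the worst case. In particular, the rate in the direct approximation theorem of E and Wojtowytsch cannot be improved. If the compressed network may have any weights but must keep to the original connections, then $\varepsilon^{-2L}$ weights are still needed, up to logarithmic factors. When both constraints are relaxed, the exponent can approach $2$, and we determine how fast: at a large path norm $B$, the optimal size is $\varepsilon^{-2-\Theta(B^{-1/(L-1)})}$.

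## 1 Introduction

A small $\ell_1$ norm is the usual proxy for sparsity. For linear models, the proxy is justified by Maurey's sampling argument: a model of unit $\ell_1$ norm is within $\varepsilon$ of one with $\varepsilon^{-2}$ terms [3]. The sparse model uses only the original features, and its norm is no larger. The first property makes the procedure a form of pruning. The second lets norm-based generalization and Lipschitz bounds pass to the sparse model.

In a deep network the same argument can be applied at every unit, and both properties survive. However, each retained unit needs about $\varepsilon^{-2}$ units below it, so a network of depth $L$ keeps about $\varepsilon^{-2L}$ weights. We call this growth the curse of depth. It might seem to be an artifact of the method, which treats units separately, ignores the data and does no retraining.

In this paper we prove that the curse is a property of the problem. A method that keeps the norm cannot improve the exponent, and neither can a method that only removes connections and then retrains. This holds even with full knowledge of the input distribution and unlimited computation.

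### 1.1 Previous Work

The closest work is that of E and Wojtowytsch [7], who introduced function spaces for deep networks of bounded path norm [16]. Their direct approximation theorem gives error $O(L/\sqrt m)$ with hidden widths $m,m^2,\dots,m^{L-1}$ and no increase in the norm. They point out that the rate depends on the number of layers. To our knowledge, it was not known whether this dependence is necessary. Klusowski and Barron [13] sparsify both layers of a shallow network. Path sampling [19] gives an $\varepsilon^{-2}$ dependence at every depth, but with a complexity factor that can grow with the widths. Other compression guarantees [8, 20] assume smooth activations.

On the practical side, pruning is normally followed by retraining [12], and some methods also grow new connections [9]. Ferré et al. [10] give a lower bound for pruning the neurons of a random shallow network without retraining. Our bounds concern deep networks and allow arbitrary retraining.

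A network of bounded path norm is a repeatedly nested expectation. At fixed depth, multilevel Monte Carlo [11] estimates such expectations at a cost close to $\varepsilon^{-2}$ [18]. Our upper bounds adapt these known sampling schemes, and our main contribution is the lower bounds. Their proofs use the score identity behind the Cramér–Rao inequality, priors with matching moments as in [5], and the XOR lemma for statistical distance [17].

### 1.2 Summary of the Technical Contributions

Fix the depth $L\ge2$ and consider targets of unit path norm. The worst-case number of weights needed for error $\varepsilon$ is as follows.

| Architecture of the compressed network | Its path norm | Number of weights |
|---|---|---|
| arbitrary | $\le 1$ | $\Theta(\varepsilon^{-2L})$ |
| arbitrary | $\le B$, where $1\le B\le L$ | $\Omega(\varepsilon^{-2\lfloor L/B\rfloor})$ |
| subnetwork of the target | arbitrary | $\varepsilon^{-2L}$ up to logarithms |
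| arbitrary | $\le B$, where $B\ge 11^{L-1}$ | $\varepsilon^{-2-\Theta(B^{-1/(L-1)})}$ |

The lower bounds in the first two rows are Theorem 1, and those in the last two are Theorems 2 and 3. The constants in the last exponent do not depend on $L$.

Two consequences follow when the depth may grow. Norm-preserving compression can require $\exp(\varepsilon^{-\Omega(1)})$ neurons. Pruning with retraining can also be superpolynomially worse than fitting a new sparse network of the same depth.

### 1.3 Notations and Organization of the Paper

Section 2 presents the model, Section 3 the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the Appendix.

We write $\sigma(t)=\max(t,0)$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Throughout, $L\ge2$ and $0<\varepsilon\le1/2$. The constants $c,C>0$ are absolute unless they carry subscripts.

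## 2 Network Model

A *network* is a finite weighted directed acyclic graph. Its sources are the coordinates of $x\in[0,1]^d$ and the constant $1$, whose outgoing weights are the biases. One unit is the linear output. Every other non-source unit $v$ is a *neuron*, with value $Y_v=\sigma(\sum_u w_{vu}Y_u)$. When we count weights, we count the nonzero ones.

For a path $\pi$ from a source to the output, let $w_\pi$ be the product of its weights. The *path norm* is $\sum_\pi|w_\pi|$.

A network is *layered of depth $L$* if the inputs form layer $0$, the output forms layer $L$, and all edges other than biases join consecutive layers. We write $\mathcal F_L$ for the set of such networks with path norm at most one, with any widths and any $d$. A network $\hat f$ is *$\varepsilon$-accurate* for a target $f$ and a distribution $\mu$ if $\|\hat f-f\|_{L^2(\mu)}\le\varepsilon$.

**Definition 1.** $S_L(B,\varepsilon)$ is the least $M$ such that, for every $f\in\mathcal F_L$ and every $\mu$, some $\varepsilon$-accurate network has path norm at most $B$ and at most $M$ weights. That network may have any depth and may use skip connections.

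**Definition 2.** A *subnetwork* of $f$ is obtained by deleting edges of $f$, assigning arbitrary real weights to the remaining edges, and assigning arbitrary biases to all units.

Dividing each neuron by the path norm of the network that feeds it puts any $f\in\mathcal F_L$ in the form
$$\sum_u|w_{vu}|\le1\quad\text{for every unit }v, \tag{1}$$
without adding edges [4]. All neurons then take values in $[0,1]$.

Our bounds for arbitrary architectures use one elementary fact. For a network $\hat f$, let $p_i$ be the sum of $|w_\pi|$ over the paths that start at input $i$. The *activation pattern* records which neurons are positive.

**Lemma 1.** *(a) For all $x,x'$, we have $|\hat f(x)-\hat f(x')|\le\sum_ip_i|x_i-x_i'|$.*

*(b) Let $e\in[-1,1]^d$ be supported on a set $U$. Almost everywhere on any affine subspace containing the direction $e$, the derivative $\partial_e\hat f$ is a function of the activation pattern. Its values lie in an interval of length $\sum_{i\in U}p_i$.*

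## 3 Sparsifying the Network

### 3.1 Layer-wise Sampling

Assume (1). A *draw at $v$* selects a unit $u$ with probability $|w_{vu}|$, and with the remaining probability selects nothing and contributes zero. Layer-wise sampling replaces the input of $v$ by the average of $\operatorname{sign}(w_{vu})\hat Y_u$ over $m$ independent draws. This is the construction of [7], applied to the first layer as well.

**Proposition 1.** *Let $m=\lceil L^2/\varepsilon^2\rceil$. For every $f\in\mathcal F_L$ and every $\mu$, there is an $\varepsilon$-accurate subnetwork with path norm at most one, at most $2m^{L-1}$ neurons and at most $2m^L$ weights.*

### 3.2 Multilevel Sampling

Now give each unit $k$ copies of increasing accuracy. Set $\hat Y_u^0=0$ for all $u$, and set $\hat Y_u^j=Y_u$ for sources when $j\ge1$. Copy $j$ of any other unit $v$ receives the input
$$\sum_{i=1}^j\frac1{m^{j-i+1}}\sum_{m^{j-i+1}\text{ draws }u}\operatorname{sign}(w_{vu})\big(\hat Y_u^i-\hat Y_u^{i-1}\big), \tag{2}$$
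where all draws are independent. The accurate copies are expensive, but they enter only through small differences, so few of them are needed. The copies change the graph, and the differences increase the norm.

**Proposition 2.** *Let $k\ge1$ and $m=\lceil((9k)^L/\varepsilon^2)^{1/k}\rceil$. For every $f\in\mathcal F_L$ and every $\mu$, there is an $\varepsilon$-accurate layered network of depth $L$ with path norm at most $2^{L-1}\binom{k+L-2}{L-1}$ and with at most*
$$(3k)^Lm^{k+L-1}\le C_{L,k}\,\varepsilon^{-2-2(L-1)/k}$$
*weights.*

## 4 Limits of Compression

### 4.1 Keeping the Norm

Our first result shows that the increase of the norm in Proposition 2 cannot be avoided.

**Theorem 1.** *Let $1\le B\le L$, and suppose that $n=10^{-11}L^{-7}B^{-2}\varepsilon^{-2}$ is at least one. There are $f\in\mathcal F_L$ and $\mu$ with the following properties.*

*(a) Every $\varepsilon$-accurate network of path norm at most $B$ has at least $\frac{3}{4LB}\,n^{\lfloor L/B\rfloor}$ weights.*

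*(b) Every $\varepsilon$-accurate network of path norm at most one has at least $n^{L-1}/125$ neurons.*

The target is a tree, and the numbers $p_i$ of an approximant define a mass distribution on its leaves. To reproduce the kinks of a layer, almost a unit of this mass must switch on and off within a window of width about $\varepsilon$. Mass concentrated below a few noisy children cannot switch that sharply. It must therefore spread over about $\varepsilon^{-2}$ children, and at unit norm the same mass must do so in every layer.

**Corollary 1.** *For fixed $L$, as $\varepsilon\to0$, we have $S_L(1,\varepsilon)=\Theta(\varepsilon^{-2L})$. The corresponding number of neurons is $\Theta(\varepsilon^{-2(L-1)})$. For $L=\lfloor c\,\varepsilon^{-2/7}\rfloor$, both numbers are at least $\exp(\Omega(\varepsilon^{-2/7}))$.*

This follows by combining Theorem 1 with Proposition 1. In particular, the number of neurons in [7] has the optimal order at every fixed depth.

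### 4.2 Keeping the Graph

We next remove every restriction on the values of the weights. The previous argument then fails. A retrained neuron can use large weights to act as a gate, and two consecutive neurons can clip away noise. Nevertheless, the exponent is unchanged.

**Theorem 2.** *There is a constant $C$ for which the following holds whenever $n=\varepsilon^{-2}(C\log(L/\varepsilon))^{-6L}$ is at least one. There are $f\in\mathcal F_L$, of fan-in at most $CL^2\varepsilon^{-2}\log^2(L/\varepsilon)$, and $\mu$ such that every $\varepsilon$-accurate subnetwork of $f$ keeps at least $n^j$ units of layer $L-j$, for each $j=1,\dots,L$. In particular, it has at least $n^L$ weights.*

The proof hides a sign at each neuron as the product of two groups of signs. One group is carried by the neuron's children and the other by small perturbations of control inputs. A single ReLU that responds to a small perturbation must respond proportionally to a large one in at least one direction. Occasional large perturbations therefore create noise, which the parent can overcome only by summing many children.

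**Corollary 2.** *Fix $L$ and $\delta>0$. The target of Theorem 2 cannot be pruned by more than a factor polylogarithmic in $1/\varepsilon$. It nevertheless has an $\varepsilon$-accurate approximant of the same depth with $O(\varepsilon^{-2-\delta})$ weights.*

*If instead $L=\big\lfloor\frac{\log(1/\varepsilon)}{12\log\log(1/\varepsilon)}\big\rfloor$ and $\varepsilon$ is small, then subnetworks need $\varepsilon^{-L}$ weights, while some network of depth $L$ needs at most $\varepsilon^{-5}$.*

For the first claim, take $k\ge2L/\delta$ in Proposition 2. For the second, note that $n\ge1/\varepsilon$ and that $k=L$ gives at most $(CL)^{3L}\varepsilon^{-4}$ weights.

### 4.3 Trading Norm for Size

Finally, we relax both constraints. No bounded increase of the norm attains the exponent $2$, and multilevel sampling approaches that exponent at the best possible order.

**Theorem 3.** *Fix $L$ and $B\ge1$, and put $b=B^{1/(L-1)}$. For all sufficiently small $\varepsilon$,*
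$$S_L(B,\varepsilon)\ge c_{L,B}\,\varepsilon^{-2-1/(32b)}.$$
*If $b\ge11$, then also $S_L(B,\varepsilon)\le C_{L,B}\,\varepsilon^{-2-44/b}$.*

## 5 Discussion and Conclusion

For linear models, one can sparsify at the Monte Carlo rate while keeping both the norm and the support. For deep ReLU networks, keeping either one costs a factor of about $\varepsilon^{-2}$ per hidden layer. Any general method that improves on the exponent of layer-wise sampling must both create connections and increase the norm.

These are worst-case statements about dimension-free guarantees. Our targets are trees whose input dimension is at least as large as the lower bounds, so better rates with constants depending on $d$ are not excluded. Theorem 2 also relies on the target having a restricted graph. In a wide fully connected target, unrestricted retraining can realize any small architecture of the same depth. Theorems 1 and 3 concern only the function computed by the target, and are unaffected by this issue.

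We have not determined the logarithmic factors for subnetworks, or the order of the excess exponent uniformly over $1<B<11^{L-1}$.

## 6 Appendix: Proofs of the Main Results

We use the following standard facts. Total variation distance does not increase under maps, and it is subadditive over independent components. If a variable has the same law under two distributions, their distance is at most the expected distance between the conditional laws. Finally, for $j$ independent signs with common mean $q$ or common mean $-q$, the Hellinger affinity is $(1-q^2)^{j/2}$, and hence
$$\mathrm{TV}\le\sqrt{1-(1-q^2)^j}\le q\sqrt j. \tag{3}$$

All our hard targets are trees rooted at the output. For a node $v$ of the target and an approximant $\hat f$, the *mass* $p_v$ is the sum of $p_i$ over the inputs below $v$.

### 6.1 Proof of Lemma 1

Let $\chi_\pi(x)$ be one if all neurons on $\pi$ are positive, and zero otherwise. Then $\hat f(x)=\sum_\pi w_\pi\chi_\pi(x)x_{\pi}$, where $x_\pi$ is the value of the source of $\pi$.

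The activation patterns partition any affine subspace into finitely many polyhedral sets, so the pattern is locally constant almost everywhere on it. At such points $\partial_e\hat f=\sum_\pi w_\pi\chi_\pi e_\pi$, where the sum is over paths starting in $U$. Each term ranges over an interval of length at most $|w_\pi|$, which proves (b). Integrating the same formula along a segment proves (a). ∎

### 6.2 Proofs of Propositions 1 and 2

Fix $x$, and let $\|\cdot\|$ be the $L^2$ norm over the draws. It suffices to bound the output error in this norm for every $x$. We can then integrate over $\mu$, fix a good outcome of the draws, and discard all units with no path to the output.

Layer-wise sampling preserves (1), so the path norm stays at most one and the neurons stay in $[0,1]$. Given the lower layers, the new input of $v$ has mean $\sum_uw_{vu}\hat Y_u$ and variance at most $1/m$. Errors add across $\ell_1$-normalized layers, as in [1, 7], so $\|\hat Y_v-Y_v\|\le\ell/\sqrt m$ in layer $\ell$. Every fan-in is at most $m$, and Proposition 1 follows.

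For (2), we claim that in layer $\ell$,
$$\|\hat Y_v^j-Y_v\|\le c_\ell m^{-j/2}\quad(0\le j\le k),\qquad c_\ell=(9k)^{\ell/2}.$$
This is clear for sources and for $j=0$. Given the lower layers, the mean of (2) telescopes to $\sum_uw_{vu}\hat Y_u^j$. Its expected conditional variance is at most
$$\sum_{i=1}^jm^{-(j-i+1)}\cdot4c_{\ell-1}^2m^{-(i-1)}\le4kc_{\ell-1}^2m^{-j}.$$
Since $1+2\sqrt k\le3\sqrt k$, the claim follows. Copy $k$ of the output thus has error at most $\varepsilon$.

Let $T_\ell^j$ be one plus the largest number of weights needed by a copy of index at most $j$ in layers up to $\ell$. Then $T_0^j=1$ and $T_\ell^j\le1+2\sum_{i\le j}m^{j-i+1}T_{\ell-1}^i$. By induction, $T_\ell^j\le(3k)^\ell m^{j+\ell-1}$.

In the first layer the terms with $i\ge2$ vanish and are omitted, so each copy has path norm at most one. If $P_{\ell-1}^i\ge1$ bounds the path norm of the copies of index $i$ in layer $\ell-1$, then $2\sum_{i\le j}P_{\ell-1}^i$ bounds it for index $j$ in layer $\ell$. We may therefore take $P_\ell^j=2^{\ell-1}\binom{j+\ell-2}{\ell-1}$. ∎

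### 6.3 Proof of Theorem 1

Set
$$w=\frac1{4L},\qquad\rho=\frac w8,\qquad\varepsilon'=2\sqrt L\,\varepsilon,\qquad\tau_0=96L\varepsilon'.$$
The assumption $n\ge1$ gives $\tau_0\le\rho$. The definition of $n$ gives
$$2\tau_0(\pi/\rho)\sqrt n\,B\le\frac1{8L}. \tag{4}$$

**Step 1. The target.** Let $N\ge\varepsilon^{-2}$ be a multiple of $8L$. The target is the complete $N$-ary tree of depth $L$, with a distinct input at each leaf and no biases. Split the children of each node into a first and a second half. The edge from a child $u$ has weight $s_u/N$, where $s_u=-1$ for a fraction $w$ of each half and $s_u=1$ otherwise. The path norm is one.

When all inputs equal $1/2$, the nodes of layer $\ell$ have value $m_\ell=\frac12(1-2w)^\ell\in[\frac14,\frac12]$. For $u$ in layer $\ell$, let $e_u$ list the signs of the paths from the leaves below $u$ up to $u$. Add $ye_u$ to these inputs, where $|y|\le m_\ell$. By induction, the nodes of layer $j$ below $u$ have value $m_j\pm y\ge0$, and $u$ has value $m_\ell+y$. In this way we can *set* $u$ to any value in $[0,\frac12]$, using inputs in $[0,1]$.

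To *probe* a node $v$ at $t\in[-\rho,\rho]$, set each child $u$ to
$$\beta_u+s_u(t+\xi_u),\qquad\beta_u=\begin{cases}w/4,&s_u=1,\\(1-w)/4,&s_u=-1.\end{cases}$$
Here the $\xi_u$ are independent, with density $\varphi(\xi)=\rho^{-1}\cos^2(\pi\xi/(2\rho))$ on $[-\rho,\rho]$. All these values lie in $[0,\frac12]$. The terms $\beta_u$ cancel, so $v$ receives the input $t+N^{-1}\sum_u\xi_u$. This is within $\varepsilon$ of $t$ in $L^2$.

Write $\partial_u$ for the derivative in $\xi_u$. The scores $-\varphi'(\xi_u)/\varphi(\xi_u)$ are orthogonal and have $L^2$ norm $\pi/\rho$. For any Lipschitz $h$, integration by parts and Bessel's inequality give
$$\sum_u(\mathbb E\,\partial_uh)^2\le(\pi/\rho)^2\,\mathbb Eh^2. \tag{5}$$

**Step 2. The distribution.** For each hidden layer $\ell$ we define two experiments. The set $V$ consists of the nodes of layer $\ell$ that lie in a first half for one experiment, and in a second half for the other.

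For $v\in V$, let $\zeta_v$ be the sign of the path from $v$ to the output, and let the $b_v$ be independent uniform signs. For $\tau\in[0,\tau_0]$, put $a_v=\tau$ if $\zeta_v=1$, and $a_v=\tau_0-\tau$ otherwise. Probe each $v\in V$ at $b_va_v$, and leave all other inputs at $1/2$. One further experiment probes the output at $\tau$.

Let $\mu$ be the uniform mixture of all these experiments at $\tau=0$ and at $\tau=\tau_0$. It has at most $4L$ components. An $\varepsilon$-accurate $\hat f$ therefore has error at most $\varepsilon'$ in each of them.

**Step 3. The mass spreads in every layer.** Let $\hat f$ be $\varepsilon$-accurate with path norm at most $B$. Call a child $u$ of $v$ *heavy* if $p_u>p_v/n$, and *light* otherwise. Each node has at most $n$ heavy children. We claim that
$$\sum_{u\text{ light in layer }\ell-1}p_u\ge1-\frac1{4L}\qquad(\ell=1,\dots,L). \tag{6}$$

Consider an experiment in a hidden layer $\ell$. If the nodes of $V$ were zero, the nodes of each higher layer $j$ would equal $m_j/2\ge1/8$. In fact $Y_v\le2\rho<1/8$ on $V$, so all higher neurons are positive, and
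$$f=\frac{m_L}2+N^{\ell-L}\sum_{v\in V}\zeta_vY_v.$$
We have $|V|=N^{L-\ell}/2$ and $|\mathbb EY_v-a_v/2|\le\varepsilon$. As $\tau$ goes from $0$ to $\tau_0$, the mean of $f$ thus increases by at least $\tau_0/4-\varepsilon$. The mean of $\hat f$ increases by at least $\tau_0/4-3\varepsilon'$.

For a child $u$ of $v\in V$, define
$$D_u=\zeta_v\big(\mathbb E[\partial_u\hat f\mid b_v=1]-\mathbb E[\partial_u\hat f\mid b_v=-1]\big).$$
Lemma 1(b) gives $|D_u|\le p_u$. Since the noise has a density, dominated convergence gives $\frac d{d\tau}\mathbb E\hat f=\frac12\sum_uD_u$. By the mean value theorem, we can fix $\tau$ so that
$$\sum_uD_u\ge\frac12-\frac{6\varepsilon'}{\tau_0}=\frac12-\frac1{16L}. \tag{7}$$

Fix $v\in V$, let $\xi$ collect the noise at its children, and put
$$h(\xi)=\mathbb E[\hat f\mid\xi,b_v=1]-\mathbb E[\hat f\mid\xi,b_v=-1].$$
Flipping $b_v$ moves only the inputs below $v$, each by at most $2\tau_0$. Hence $|h|\le2\tau_0p_v$ by Lemma 1(a). Also $\mathbb E\,\partial_uh=\zeta_vD_u$. By (5) and the Cauchy–Schwarz inequality,
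$$\sum_{u\text{ heavy child of }v}|D_u|\le2\tau_0(\pi/\rho)\sqrt n\,p_v.$$
By (4), these bounds sum to at most $1/(8L)$ over layer $\ell$. Adding (7) for the two experiments and removing the heavy terms proves (6) for $\ell<L$.

For $\ell=L$, probe the output and let $h$ be $\hat f$ clipped to $[0,\tau_0]$. Its mean increases by at least $\tau_0-3\varepsilon'$ between the two endpoints. At some $\tau$ we therefore have $\sum_u\mathbb E\,\partial_uh\ge1-1/(32L)$, while $|\partial_uh|\le p_u$. By (4) and (5), the heavy terms contribute at most $\tau_0(\pi/\rho)\sqrt n\le1/(8L)$. This completes the proof of (6).

**Step 4. Counting weights.** Let $\nu_i$ be the number of light nodes on the path from leaf $i$ to the output. Summing (6) gives $\sum_ip_i\nu_i\ge L-\frac14$.

Put $J=\lfloor L/B\rfloor$. The leaves with $\nu_i<J$ contribute at most $B(J-1)\le L-1$ to this sum. The other leaves therefore have total mass at least $3/(4L)$, and each has mass at most $Bn^{-J}$. Every input of positive mass has a nonzero outgoing weight in $\hat f$. This proves (a).

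**Step 5. Counting neurons.** Suppose that $\hat f$ has path norm at most one and has $Q$ neurons. Consider either experiment in layer $1$, with $\tau$ as in (7). Let $A$ be the activation pattern of $\hat f$. Let $\delta_v$ be the total variation distance between its laws given $b_v=1$ and given $b_v=-1$. Lemma 1(b) gives
$$\sum_{u\text{ child of }v}D_u\le p_v\delta_v.$$
By Pinsker's inequality and the independence of the $b_v$, the mutual informations and the entropy satisfy [6]
$$\frac12\sum_{v\in V}\delta_v^2\le\sum_{v\in V}I(b_v;A)\le H(A)\le Q\log2.$$

Over both experiments, the set $T=\{v:\delta_v>1/4\}$ thus has at most $46Q$ elements. By (7), its mass is at least $1-\frac1{8L}-\frac14\ge\frac58$.

By (6), the heavy nodes of each layer have mass at most $1/(4L)$. Hence mass at least $3/8$ lies on nodes of $T$ whose whole path to the output is light. Each such node has mass at most $n^{-(L-1)}$. We conclude that $46Q\ge\frac38n^{L-1}$, which proves (b). ∎

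### 6.4 Proof of Theorem 2

Let $N=\lceil L^2/\varepsilon^2\rceil$ and $\rho=1/32$. Let $r$ be the least positive integer for which
$$N2^{-r}\le\theta/8,\qquad\text{where }\theta=\frac1{4(r+1)}.$$
Let $K$ be the least integer with $K\ge8r/\theta$ and $K+r\equiv2\pmod4$. Then $r=O(\log(L/\varepsilon))$ and $K=O(r^2)$.

For independent uniform signs $z_1,\dots,z_{K+r}$, put
$$\kappa=\mathbb E\Big[\prod_iz_i\cdot\sigma\Big(\sum_iz_i\Big)\Big].$$
To evaluate $\kappa$, condition on $z_3,\dots,z_{K+r}$, whose sum $S$ is even. Averaging over $z_1,z_2$ produces the factor
$$\tfrac14\big(\sigma(S+2)-2\sigma(S)+\sigma(S-2)\big)=\tfrac12\mathbf 1_{\{S=0\}}.$$
When $S=0$, the conditioned signs have product one. Hence $\kappa=\frac12\mathbb P(S=0)\ge1/(4\sqrt K)$.

Define
$$\gamma_{L-1}=\frac{6\varepsilon}{\sqrt\theta},\qquad\gamma_{\ell-1}=\frac{6K}{\kappa}\gamma_\ell\le24K^{3/2}\gamma_\ell.$$
If the constant $C$ in the theorem is large enough, then
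$$n\le\frac{\theta}{(2000\gamma_0)^2}. \tag{8}$$
Since $n\ge1$, we also have $\gamma_\ell\le\gamma_0\le\rho/2$.

**Step 1. The target and the distribution.** The output averages one group of $N$ *main nodes* of layer $L-1$. The main nodes of layer $0$ are inputs.

A main node $v$ in a hidden layer $\ell$ has $K$ groups $G_1,\dots,G_K$ of $N$ main children each. It also has control inputs $x_{v,0},\dots,x_{v,r}$. Each control reaches $v$ through its own chain of $\ell-1$ neurons with unit weights. No unit is shared, and
$$Y_v=\sigma\bigg(\frac1{3K}\Big[\sum_{j=1}^K\frac1N\sum_{u\in G_j}Y_u+\sum_{i=1}^rx_{v,i}\Big]-\frac{x_{v,0}}3\bigg). \tag{9}$$
This network is layered, satisfies (1) and has the stated fan-in.

For a sign $s$, we define a law $P_\ell^s$ on the inputs below a main node of layer $\ell$. We also define an *ideal value* $\bar Y_v\in[0,1]$ with mean $m_\ell+\gamma_\ell s$, where $m_\ell\in[0,\frac12]$. In layer $0$, the input is Bernoulli with mean $\frac12+\gamma_0s$ and is its own ideal value. In layer $\ell\ge1$, we sample as follows.

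1. Draw signs $b_1,\dots,b_r,c_1,\dots,c_K$ uniformly, subject to their product being $s$.
2. Draw the inputs below each child in $G_j$ independently from $P_{\ell-1}^{c_j}$.
3. Draw independent uniform offsets $o_1,\dots,o_r\in[\frac14,\frac12]$. Set $x_{v,i}=o_i+\gamma_{\ell-1}b_i$ for $i\ge1$, and $x_{v,0}=m_{\ell-1}+K^{-1}\sum_io_i$.
4. Let $I=0$ with probability $1/2$, and otherwise let $I$ be uniform in $\{1,\dots,r\}$. If $I\ne0$, overwrite $x_{v,I}$ by $o_I+\xi$, where $\xi$ is uniform in $[-\rho,\rho]$.

All inputs lie in $[0,1]$. Define $\bar Y_v$ by replacing the average over $G_j$ in (9) with $m_{\ell-1}+\gamma_{\ell-1}c_j$. Then $\bar Y_v\le1/2$.

Any proper subset of the signs in item 1 is uniform, whatever the value of $s$. So when $I\ne0$, the law of the inputs and of $\bar Y_v$ does not depend on $s$. When $I=0$,
$$\bar Y_v=\frac{\gamma_{\ell-1}}{3K}\,\sigma\Big(\sum_ib_i+\sum_jc_j\Big).$$
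The coefficient of $s$ in $\mathbb E\bar Y_v$ is therefore $\kappa\gamma_{\ell-1}/(6K)=\gamma_\ell$. The constant term defines $m_\ell$.

Given the $c_j$, each group average of ideal values has standard deviation at most $N^{-1/2}$. By (1) and induction, $\|Y_v-\bar Y_v\|_2\le\ell/\sqrt N$ under either sign.

To sample from $\mu$, draw a uniform sign $s$. Then draw the inputs below the children of the output independently from $P_{L-1}^s$. We obtain
$$\|f-m_{L-1}-\gamma_{L-1}s\|_2\le L/\sqrt N\le\varepsilon. \tag{10}$$

**Step 2. The information carried by one group.** Fix a subnetwork, with unit values $\hat Y_u$. Let $a_u$ be the weight from a main node $u$ to its parent, and call $u$ *kept* if $a_u\ne0$.

For a main neuron $v$, let $Z_v=\sum_ua_u\hat Y_u$, the sum being over its main children. Call $v$ *blind* if the laws of $Z_v$ given $\prod_jc_j=1$ and given $\prod_jc_j=-1$ are within $2^{-r}$ in total variation. Inputs are never called blind.

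The $b_i$ are uniform under either value of $s$. Given them, flipping $s$ only flips the prescribed value of $\prod_jc_j$. For a blind $v$, the laws of $\hat Y_v$ under $s=\pm1$ are therefore within $2^{-r}$.

**Lemma 2.** *Suppose that a group $G$ has at most $n$ members that are kept and not blind. Then the laws of $\sum_{u\in G}a_u\hat Y_u$ under the two values of the group's sign are within $1-\theta/8$ in total variation.*

The lemma is proved below.

**Step 3. Counting units.** Suppose that a main neuron $v$ has at most $n$ main children that are kept and not blind. Let $\nu_j^\pm$ be the laws of the weighted sum over $G_j$ given $c_j=\pm1$. The joint laws of the $K$ sums given $\prod_jc_j=\pm1$ differ by the signed measure $2^{1-K}\bigotimes_j(\nu_j^+-\nu_j^-)$. By Lemma 2, their distance is
$$\prod_j\mathrm{TV}(\nu_j^+,\nu_j^-)\le(1-\theta/8)^K\le2^{-r}.$$
So $v$ is blind. Equivalently, every main neuron that is not blind has more than $n$ main children that are kept and not blind.

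The output of an $\varepsilon$-accurate subnetwork also has more than $n$ such children. Otherwise, by Lemma 2, the laws of $\hat f$ under $s=\pm1$ would share mass at least $\theta/8$. Since $\frac12[(y-\gamma)^2+(y+\gamma)^2]\ge\gamma^2$, we would have
$$\|\hat f-m_{L-1}-\gamma_{L-1}s\|_2\ge\gamma_{L-1}\sqrt{\theta/8}>2\varepsilon,$$
which contradicts (10). Descending from the output, we find at least $n^j$ kept nodes in layer $L-j$. ∎

#### 6.4.1 Proof of Lemma 2

For a group of inputs, (3) and (8) bound the distance by $2\gamma_0\sqrt n\le1/2$. Now consider a group in layer $\ell\ge1$, with sign $s$, and write $\gamma=\gamma_{\ell-1}$. Its members are independent given $s$. Each blind member adds at most $2^{-r}$ to the distance, so it remains to study the sum over the members that are kept and not blind.

A retrained chain is a composition of maps $z\mapsto\sigma(az+b)$. By induction, it is affine on one interval and constant on either side of that interval. It thus has at most two breakpoints.

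For a member $u$, call an index $i\ge1$ *good* if its chain is affine on $[o_i-\rho,o_i+\rho]$. Each index fails to be good with probability at most $4\rho/(1/4)=1/2$, independently. The event that $u$ has no good index has probability at most $2^{-r}$ and does not depend on $s$. These events and the blind members together add at most $N2^{-r}\le\theta/8$ to the distance.

Condition on offsets for which each remaining member has a good index, and let $i$ be its first one. For each member, reveal whether $I\in\{0,i\}$.

- If $I\notin\{0,i\}$, reveal all inputs below $u$. They do not involve $b_I$.
- If $I\in\{0,i\}$, reveal all signs except $b_i$ and all inputs except $x_{u,i}$.

In both cases the law of what is revealed does not depend on $s$. In the second case,
$$\hat Y_u=F_u(x_{u,i}-o_i),\qquad F_u(t)=\sigma(\alpha_ut+\beta_u)\quad\text{for }|t|\le\rho,$$
where $\alpha_u$ and $\beta_u$ are now fixed. With probability $r/(r+1)$, the argument is $\pm\gamma$, with a sign determined by $s$. Otherwise it is uniform on $[-\rho,\rho]$.

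Put $R_u=|a_u\alpha_u|$ if $u$ is in the second case and $F_u(\gamma)\ne F_u(-\gamma)$. Put $R_u=0$ otherwise, and let $T=\sum_uR_u^2$. If $T=0$, the two conditional laws agree, so assume $T>0$.

If $R_u>0$, then $F_u$ is positive at $\operatorname{sign}(\alpha_u)\gamma$. It is therefore affine with slope $\alpha_u$ on $\operatorname{sign}(\alpha_u)[\rho/2,\rho]$. Call $u$ *masking* if $I=i$ and $\xi$ lies in this interval. These events are independent and have probability $\theta$ under either sign. The sum of $R_u^2$ over the masking members lies in $[0,T]$ and has mean $\theta T$. It is thus at least $\theta T/2$ with probability at least $\theta/2$.

Condition on such a set of masking members, and on $I$ and $\xi$ for all other members. The sum now has the form $U+h_s$, where the constants $h_{\pm1}$ satisfy
$$|h_1-h_{-1}|\le2\gamma\sum_uR_u\le2\gamma_0\sqrt{nT}.$$
The variable $U$ is a sum of independent uniform variables on intervals of lengths $R_u\rho/2$. Its law does not depend on $s$, and its variance is at least $\rho^2\theta T/96$.

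The density of $U$ is log-concave. A log-concave density on the line is unimodal and is bounded by the reciprocal of its standard deviation [15, Lemma 5.5]. Shifting a unimodal density by $h$ moves it in total variation by at most $|h|$ times its maximum. By (8), the conditional distance is at most
$$\frac{2\gamma_0\sqrt{nT}}{\rho\sqrt{\theta T/96}}\le628\,\gamma_0\sqrt{n/\theta}\le\frac12.$$
Averaging over the conditioning gives a distance of at most $1-\theta/4$. Adding the $\theta/8$ set aside above proves the lemma. ∎

### 6.5 Proof of Theorem 3

Write $H=L-1$. For the upper bound, take $k=\lfloor bH/11\rfloor$ in Proposition 2. Then $k\ge H$, so the path norm is at most $(4ek/H)^H\le B$. Also $k\ge bH/22$, so $2H/k\le44/b$.

For the lower bound, we construct a family of two-point tests in the manner of Le Cam [14]. Each test requires a fixed amount of mass, and each input can serve only a small fraction of the tests.

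**Step 1. The tests.** Let $N=\lceil L^2/\varepsilon^2\rceil$, and start from the complete $N$-ary tree of depth $L$. Give each hidden node $v$ a control input $x_v$ through a private chain, and let
$$Y_v=\sigma\Big(\frac1{2N}\sum_{u\text{ child of }v}Y_u-\frac{x_v}2\Big).$$
The output averages its children. This target belongs to $\mathcal F_L$. Below, "children" and "leaves" refer to the original tree.

Define $\Lambda$ by $e^{-\Lambda/2}=12\cdot4^H\varepsilon$, which is positive for small $\varepsilon$. A test is a vector $\lambda\in[0,\infty)^L$ with $\sum_\ell\lambda_\ell=\Lambda$. Put
$$q_\ell=e^{-\lambda_\ell/2},\qquad Q_\ell=q_1\cdots q_\ell,\qquad\gamma_\ell=\tfrac124^{-\ell}Q_\ell,\qquad Q_0=1.$$
Signs are passed down the tree as follows.

- The output, with sign $s$, gives its children independent signs of mean $q_Ls$.
- A hidden node $v$ in layer $\ell$, with sign $s$, draws a uniform sign $t$. It gives its children independent signs of mean $q_\ell t$ and sets $x_v=\gamma_{\ell-1}(1-q_\ell st)$.
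- A leaf with sign $s$ has value $(1+s)/2$.

Take the ideal value of a hidden node to be $\sigma(\gamma_{\ell-1}q_\ell t(1+s)/2)$, which has mean $\gamma_\ell(1+s)$. The argument for (10) shows that $f$ is within $\varepsilon$ in $L^2$ of $\gamma_H+s\Delta/2$ under either sign of the output, where $\Delta=4^{-H}Q_L=12\varepsilon$.

Let $\mu$ be the mixture over a uniform $\lambda$ and a uniform $s$. Let $\hat f$ be $\varepsilon$-accurate, with $M$ weights and path norm at most $B$. By Markov's inequality, for at least half of the tests its error is at most $2\varepsilon$ under each sign. Fix such a test.

**Step 2. The mass required by one test.** Put $\eta=4^{-H}/(8B)$. For $v$ in layer $\ell$, call a child $u$ *light* if $p_u\le p_vq_\ell^2/\eta^2$, and *heavy* otherwise. There are at most $\eta^2/q_\ell^2$ heavy children. By (3), reversing the mean of all their signs changes the law of the inputs by at most $\eta$ in total variation.

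For a non-output node $v$, let $W_v$ be the supremum of $|\mathbb E[h\mid s=1]-\mathbb E[h\mid s=-1]|$. Here $s$ is the sign of $v$, and $h$ ranges over the functions of the inputs below $v$ that satisfy the inequality in Lemma 1(a). At a leaf, $W_v\le p_v$.

At a hidden node, write $p_v^\circ$ for the mass of its control and $X$ for the remaining inputs. The difference in question equals
$$\mathbb E[\psi\mid t=1]-\mathbb E[\psi\mid t=-1],\qquad\psi(X)=\tfrac12\big[h(\gamma_{\ell-1}(1-q_\ell),X)-h(\gamma_{\ell-1}(1+q_\ell),X)\big].$$
The function $\psi$ again satisfies the inequality in Lemma 1(a), and $|\psi|\le Q_\ell p_v^\circ/2$. Reverse the means of the heavy children all at once, and then those of the light children one at a time. This gives
$$W_v\le\eta Q_\ell p_v^\circ+q_\ell\sum_{u\text{ light}}W_u. \tag{11}$$

At the output, clip $\hat f$ to $[\gamma_H-\Delta/2,\gamma_H+\Delta/2]$. The means of the clipped function under the two signs differ by at least $\Delta-6\varepsilon=\Delta/2$. The same reversal argument, followed by repeated use of (11), yields
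$$\Delta/2\le\eta\Delta+Q_L\big(\eta B+A(\lambda)\big).$$
Here $A(\lambda)$ is the mass of the leaves whose whole path to the output is light. By the choice of $\eta$, we obtain $A(\lambda)\ge4^{-L}$.

**Step 3. The tests served by one leaf.** At most $M$ leaves have positive mass. Those with $p_i<4^{-L}/(2M)$ thus contribute at most $4^{-L}/2$ to $A(\lambda)$, and we discard them.

For a remaining leaf, let $v_0,\dots,v_L$ be its path to the output, and put
$$y_\ell=\log(p_{v_\ell}/p_{v_{\ell-1}})+2\log(1/\eta).$$
The sum telescopes, so $\sum_\ell y_\ell\le\log M+C_{L,B}$.

The path is light only if $\lambda_\ell\le y_\ell$ for all $\ell$. In that case $y-\lambda$ lies in the simplex of nonnegative vectors with sum $\sum_\ell y_\ell-\Lambda$. Comparing $H$-dimensional volumes (see, e.g., [2]), the fraction of tests for which the path is light is at most $(\sigma(\log M+C_{L,B}-\Lambda)/\Lambda)^H$.

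Averaging over $\lambda$ now gives
$$4^{-L-1}\le B\left(\frac{\sigma(\log M+C_{L,B}-\Lambda)}{\Lambda}\right)^H.$$
Since $(L+1)/H\le3$, it follows that $\log M\ge\Lambda\big(1+\frac1{64b}\big)-C_{L,B}$. Finally, $\Lambda=2\log(1/\varepsilon)-O(L)$, which proves the lower bound. ∎
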